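# An elementary proof of the bound comparison for intermodal routing with scheduled services

Claude

*Autonomous unpublished manuscript*

**Abstract** Ayar and Yaman showed that the linear programming bound of their time-space formulation for intermodal multicommodity routing equals a Lagrangian dual bound and dominates the bound of their strengthened compact formulation. We give a short proof under their assumptions: revisiting a seaport never pays, and late direct shipments are fixed to zero. One mixture of routes, found by penalizing overload quadratically, bounds both formulations, and a telescoping sum gives the equality. We use no duality theorem, polyhedral integrality or flow decomposition. Two examples show that neither assumption can be dropped.

**Keywords** Intermodal routing · Lagrangian relaxation · Extended formulations · Quadratic penalty

## 1 Introduction

An intermodal operator moves commodities by truck and on capacitated ships with fixed timetables, and pays for transportation and for stocking at seaports. Ayar and Yaman [2] model this problem by a compact formulation *M1*, which they strengthen to *M1T*, and by a time-space formulation *M2*. Their Theorem 1 states that

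$$LD=LP(M2)\ge LP(M1T).$$

Here $LP$ denotes the value of the linear programming relaxation, and $LD$ is the Lagrangian dual bound for the capacity constraints. The theorem gives the same relations after oversized commodities are barred from services. It relies on two assumptions, on cycles and on late direct shipments, which we state in Sect. 2.

The proof in [2] combines the integrality of the shortest path polyhedron with Geoffrion's characterization of the Lagrangian dual [4, 8]. It then applies a second Lagrangian relaxation to *M1T*, using the validity of six families of inequalities.

In this paper, we prove the theorem from first principles. Two observations keep the proof short.

- If trucks are treated as scheduled services, all six families say that a commodity cannot leave a seaport before it arrives.
- Neither relaxation has to be described polyhedrally. Both contain every mixture of routes that respects the capacities, so a single mixture of cost at most $LD$ bounds both.

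The remaining inequality, $LP(M2)\ge LD$, is a telescoping sum. The only analytic facts we need are the compactness of a simplex and the derivative of a square.

The individual tools are classical. The existence of the mixture is one half of Geoffrion's theorem for a finite set, and is usually derived from linear programming duality. We prove it with a quadratic penalty, as McShane [6] did for the multiplier rule and Korman et al. [5] did for linear programming duality. Using distances as potentials is standard; de Lima et al. [3] relate the duals of arc and path models in this way. The inequalities of Sect. 4 are in the spirit of the infeasible path constraints of Ascheuer et al. [1].

The closest general results are those of Sadykov and Vanderbeck [7] and Yamín et al. [9], who show that arc flow and Dantzig–Wolfe reformulations give the same bound. The proofs in [9] use a convex hull description of the flows or flow decomposition. We need neither.

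Section 2 defines the problem. Sections 3 and 4 present the compact model and its strengthening. Section 5 presents the extended model and proves the theorem. Section 6 discusses the assumptions, and Sect. 7 concludes.

## 2 Problem definition and assumptions

Let $N$ be the set of seaports, $A$ the set of maritime services and $K$ the set of commodities. Service $a$ runs from $s_a$ to $t_a$. Its loading starts at $e_a$, it leaves at the cutoff time $l_a$, and it has travel time $\tau_a$, unit cost $c_a$ and capacity $u_a$. Stocking at seaport $i$ costs $p_i$ per unit of volume and time. Commodity $k$ has volume $w_k>0$. It is released at node $o_k$ at time $r_k$ and is due at node $d_k$ by time $q_k$. These two nodes lie outside $N$. All data are nonnegative.

The *legs* of commodity $k$ are the services together with its trucks $o_ki$, $id_k$ (for $i\in N$) and $o_kd_k$. Trucks have unit costs and travel times but no capacities. We give them the artificial timetable

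$$e_b=0,\qquad l_{o_ki}=l_{o_kd_k}=r_k,\qquad l_{id_k}=q_k-\tau_{id_k}.$$

For every leg $b$, put $h_b=l_b+\tau_b$. If $b$ ends at a seaport, $h_b$ is its arrival time. We write $\delta^-(i)$ and $\delta^+(i)$ for the legs that enter and leave $i$, and omit $k$ when the commodity is fixed.

A *trip* is a walk along legs from $o_k$ to $d_k$ in which $h_b\le l_{b'}$ whenever $b'$ directly follows $b$. Its *cost* is the sum of the costs of its legs, plus $p_i(e_{b'}-h_b)^+$ for each transfer from $b$ to $b'$ at a seaport $i$. For $\alpha\in\mathbb R_+^A$, its *$\alpha$-cost* includes a further charge $\alpha_a$ for each use of service $a$. A *route* is a trip that visits no seaport twice.

We make the two assumptions of [2] explicit.

**(A1)** The direct truck $o_kd_k$ is a leg only if $r_k+\tau_{o_kd_k}\le q_k$. Otherwise its variable is zero in all models and relaxations.

**(A2)** For every $\alpha\ge0$ and every trip of a commodity, that commodity has a route of no greater $\alpha$-cost.

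Assumption (A1) is the fixing proposed in [2, Sect. 3] for constraints (10) of that paper. Assumption (A2) is the hypothesis of [2, Sect. 5] that the costs rule out cycles. It is used there to treat the Lagrangian subproblem as a shortest path problem for every $\alpha$.

A minimum over the empty set is $+\infty$.

## 3 The compact model

Let $x_b^k$ indicate that commodity $k$ uses leg $b$, let $y^k=x^k_{o_kd_k}$, and let $z_i^k$ be the stocking time at $i$. Write $x(B)=\sum_{b\in B}x_b$. After the arrival time variables of [2] are substituted out, *M1* reads

$$\min\ \sum_{k\in K}w_k\Big(\sum_b c_bx_b^k+\sum_{i\in N}p_iz_i^k\Big)$$

subject to

$$\sum_{k\in K}w_kx_a^k\le u_a\qquad\forall a\in A,\tag{1}$$

and, for each commodity and each seaport $i$,

$$x\text{ is a unit flow from }o_k\text{ to }d_k,\tag{2}$$

$$x(\delta^-(i))\le1-y,\tag{3}$$

$$\sum_{b\in\delta^-(i)}h_bx_b\le\sum_{b\in\delta^+(i)}l_bx_b,\tag{4}$$

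$$z_i\ge\sum_{b\in\delta^+(i)}e_bx_b-\sum_{b\in\delta^-(i)}h_bx_b,\qquad z_i\ge0,\tag{5}$$

with $x$ binary.

The incidence vector of a route, with its stocking times, satisfies (2)–(5) and has the cost of the route.

Conversely, take a binary solution of (2)–(5). By (2) and (3), it contains a simple path from $o_k$ to $d_k$ and uses no other leg at the seaports of that path. The path is a route by (4). By (5) and nonnegativity, its $\alpha$-cost is at most that of the solution. Hence minimizing the $\alpha$-cost over binary solutions of (2)–(5) is the same as minimizing it over routes.

## 4 Variable fixing and valid inequalities

Let $E_i^k$ be the earliest time at which commodity $k$ can reach seaport $i$. Model *M1T* is *M1* with $x_a^k=0$ whenever $E^k_{s_a}>l_a$, and with inequalities (17)–(22) of [2]. In our notation, these all have the form

$$x(I)+x(O)\le1-y,\qquad I\subseteq\delta^-(i),\quad O\subseteq\delta^+(i),\tag{6}$$

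with the following sets.

| In [2] | $I$ | $O$ |
|---|---|---|
| (17) | the truck $o_ki$ | services $a'$ leaving $i$ with $l_{a'}<h_{o_ki}$ |
| (18) | services $a'$ entering $i$ with $h_{a'}>l_{id_k}$ | the truck $id_k$ |
| (19)–(22), for a service $a$ entering $i$ | services $a'$ entering $i$ with $h_{a'}\ge h_a$, and $o_ki$ if $h_{o_ki}>h_a$ | legs $b'$ leaving $i$ with $l_{b'}<h_a$ |

**Proposition 1** *Every route satisfies the fixings and inequalities added in M1T.*

*Proof* A route that uses service $a$ reaches $s_a$ by time $l_a$, so $E^k_{s_a}\le l_a$.

The direct route satisfies (6) as $0\le0$. Any other route has $y=0$, enters $i$ at most once and leaves it at most once. It cannot enter by $b\in I$ and leave by $b'\in O$, because $h_b>l_{b'}$ in every row of the table. □

## 5 Lagrangian relaxation and the extended formulation

A *plan* $P$ assigns one route to each commodity, without regard to capacities. There are finitely many plans. Let $C(P)$ be the total cost of $P$, with each route weighted by its volume. Let $g_a(P)$ be the volume that $P$ puts on service $a$, minus $u_a$.

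Let $D_k(\alpha)$ be the least $\alpha$-cost of a route of commodity $k$. By Sect. 3, relaxing (1) with multipliers $\alpha\ge0$ gives

$$LR(\alpha)=\min_P\{C(P)+\alpha\cdot g(P)\}=\sum_{k\in K}w_kD_k(\alpha)-\alpha\cdot u.\tag{7}$$

The Lagrangian dual bound is $LD=\sup_{\alpha\ge0}LR(\alpha)$.

The time-space graph $G'_k$ has the nodes $o_k$, $d_k$ and $(i,h_b)$ for $i\in N$ and $b\in\delta^-(i)$. Each leg $b$ gives arcs $\omega$ with label $\rho(\omega)=b$. They end at $(t_b,h_b)$ if $b$ ends at a seaport $t_b$, and at $d_k$ otherwise.

- If $b$ leaves $o_k$, there is one such arc. It starts at $o_k$ and has cost $\sigma_\omega=c_b$.
- If $b$ leaves seaport $i$, there is one such arc from each node $(i,j)$ with $j\le l_b$. It has cost $\sigma_\omega=c_b+p_i(e_b-j)^+$.

By construction, the walks from $o_k$ to $d_k$ in $G'_k$ are the trips of $k$, with the same costs. Model *M2* chooses a binary unit flow $f^k$ from $o_k$ to $d_k$ in each $G'_k$. It minimizes $\sum_kw_k\sum_\omega\sigma_\omega f^k_\omega$ subject to

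$$\sum_{k\in K}w_k\sum_{\omega:\rho(\omega)=a}f^k_\omega\le u_a\qquad\forall a\in A.\tag{8}$$

If we also forbid commodity $k$ to use service $a$ whenever $w_k>u_a$, then *M1T*, *M2* and $LD$ become *M1TC*, *M2C* and $LDC$.

A *mixture* is a probability vector $\lambda$ on the set of plans. We extend $C$ and $g$ linearly to mixtures.

**Proposition 2** *If $LD<\infty$, some mixture $\lambda$ satisfies $g(\lambda)\le0$ and $C(\lambda)\le LD$.*

*Proof* Plans exist because $LD<\infty$. For each integer $n\ge1$, let $\lambda_n$ minimize the differentiable function

$$C(\lambda)+\tfrac n2\,\|g(\lambda)^+\|^2$$

over all mixtures. Here the norm is Euclidean and the positive part is taken componentwise. Put $\alpha=n\,g(\lambda_n)^+\ge0$. The derivative at $\lambda_n$ in the direction of any plan $P$ is nonnegative, that is,

$$C(P)+\alpha\cdot g(P)\ \ge\ C(\lambda_n)+\alpha\cdot g(\lambda_n).$$

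Minimizing over $P$ gives

$$LD\ \ge\ LR(\alpha)\ \ge\ C(\lambda_n)+n\,\|g(\lambda_n)^+\|^2.$$

Since $C\ge0$, we have $g(\lambda_n)^+\to0$. Any limit point of $(\lambda_n)$ is therefore a mixture as required. □

**Theorem 1** (Ayar and Yaman [2]) *Under (A1) and (A2),*

$$LD=LP(M2)\ge LP(M1T)\qquad\text{and}\qquad LDC=LP(M2C)\ge LP(M1TC).$$

*Proof* We first show that $LD\ge\max\{LP(M1T),LP(M2)\}$. We may assume that $LD<\infty$. Each plan $P$ gives a point of cost $C(P)$ that satisfies all constraints of *M1T* except possibly (1), by Sect. 3 and Proposition 1. It also gives a point of cost $C(P)$ that satisfies all constraints of *M2* except possibly (8).

Average these points with the weights $\lambda$ of Proposition 2. The linear constraints are preserved, and (1) and (8) now hold because $g(\lambda)\le0$. So each relaxation has a feasible point of cost $C(\lambda)\le LD$.

We next show that $LP(M2)\ge LD$. Let $f$ be feasible for the relaxation of *M2*, and let $\alpha\ge0$. Give arc $\omega$ of $G'_k$ the nonnegative length $\sigma_\omega+\alpha_{\rho(\omega)}$, with $\alpha_b=0$ for trucks. Since $f^k$ is a unit flow, $d_k$ is reachable from $o_k$, and by (A2) its distance is $D_k(\alpha)$. Put

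$$\pi(v)=\min\{\operatorname{dist}(o_k,v),\,D_k(\alpha)\}.$$

Along any arc, $\pi$ increases by at most the length of the arc. Flow conservation then gives

$$\sum_\omega(\sigma_\omega+\alpha_{\rho(\omega)})f^k_\omega\ \ge\sum_{\omega=(v,v')}\big(\pi(v')-\pi(v)\big)f^k_\omega=\pi(d_k)-\pi(o_k)=D_k(\alpha).$$

Multiply by $w_k$ and sum over $k$. By (8) and (7), the cost of $f$ is at least $\sum_kw_kD_k(\alpha)-\alpha\cdot u=LR(\alpha)$. As $f$ and $\alpha$ were arbitrary, $LP(M2)\ge LD$. This proves the first statement.

For the second statement, delete from the legs of each commodity $k$ the services with $w_k>u_a$. The remaining routes satisfy Proposition 1 and the new fixings, so the same argument applies provided that (A2) survives the deletion. Given $\alpha$ and a remaining trip of $k$, raise $\alpha_a$ on the deleted services above the $\alpha$-cost of that trip. The route supplied by (A2) for these multipliers avoids the deleted services. The change therefore affects neither its cost nor that of the trip, and (A2) holds. □

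## 6 The role of the assumptions

Only the inequality $LP(M2)\ge LD$ uses (A2). The following examples show that the equality in Theorem 1 fails if either assumption is dropped. Each has one commodity, of volume 1 and release time 0.

*Example 1* In [2], the models are displayed with the constraint $r_k+\tau_{o_kd_k}y^k\le q_k$. Suppose that this constraint is kept in the relaxation in place of (A1). Take one seaport, no services and duedate 2. The trucks to and from the seaport each have travel time 1 and cost 1. The direct truck has travel time 4 and cost 0. A binary $y$ must be zero, so $LD=2$. The relaxation allows $y=1/2$, so $LP(M2)=1$.

*Example 2* Take three seaports with $p_i=1$, duedate 5 and no transportation costs. There are services $1\to2$, $2\to1$ and $1\to3$, with windows $[1,1]$, $[2,2]$ and $[3,3]$. Each has travel time 1 and capacity 1. The trucks $o\to1$ and $3\to d$ take one unit of time, and all other trucks take six.

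The only route is $o,1,3,d$. It waits two units of time and respects the capacities, so $LD=2$. The trip $o,1,2,1,3,d$ never waits, so $LP(M2)=0$. Here (A1) holds and (A2) fails.

## 7 Conclusion

We proved the theorem of Ayar and Yaman, under their assumptions on cycles and late direct shipments, with one penalty argument and one telescoping sum. The first half of the proof uses only that every route is feasible for the strengthened model once capacities are ignored. The comparison therefore persists if *M1T* is strengthened by any further linear inequalities that hold for all routes of a single commodity. Such inequalities can never raise its bound above $LD$.
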